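\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\uu}{\mathbf{u}}\newcommand{\h}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}\newcommand{\kk}{\mathbf{k}}\newcommand{\g}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bz}{\boldsymbol{\zeta}}\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\X}{\mathcal{X}}\newcommand{\GX}{\mathcal{G}_{\mathcal{X}}}
\newcommand{\LL}{\mathcal{L}}\newcommand{\CC}{\mathcal{C}}
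\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\Ph}{\widehat{P}}\newcommand{\Reg}{\mathrm{Reg}}

\title{The Minimax Oracle Cost of Window-Averaged Local Regret for\\ Online Non-Convex Bilevel Optimization on I.I.D.\ Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online bilevel optimization (OBO), the best possible window-averaged local regret over $T$ rounds is of order $T/W^2$, where $W$ is the effective window length. The algorithm of Jia, Wang and Chen attains it with an oracle budget of order at least $W^2$ per round. We determine how much computation is needed when the functions arrive as an i.i.d.\ stream. For uniform and exponential windows and $K$ oracle calls per round, the minimax regret is
\[
\widetilde\Theta\Big(\frac{T}{W^2}+\frac{T}{W}\min\Big\{1,\frac{\sqrt d}{K}\Big\}\Big),\qquad d=\min\{d_1,W\},
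\]
provided $T\ge W^3$ and the upper-level dimension $d_1$ is at least polylogarithmic in $T$. The optimal regret therefore costs $\widetilde\Theta(W\sqrt d)$ calls per round, whatever the inner-level dimension. The upper bound shows that the descent an algorithm has to redo in each round is controlled by the generalization gap of the window. The lower bound holds for all randomized algorithms and already for single-level problems. It shows that sampling noise alone keeps moving the stationary points into regions that the algorithm has never explored.
\end{abstract}

\section{Introduction}

In non-convex--strongly-convex online bilevel optimization (OBO), a learner chooses $\x_t\in\X\subset\R^{d_1}$ in round $t$ and then receives an upper-level function $f_t$ and an inner-level function $g_t$. Jia, Wang and Chen~\cite{jia} evaluate $\x_t$ on the problem in which both levels are averaged over a window of $w$ rounds:
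\begin{equation}\label{eq:obo}
\min_{\x\in\X}\ \widehat F_t(\x):=\sum_{i=0}^{w-1}a_if_{t-i}(\x,\widehat\y_t(\x))
\quad\text{s.t.}\quad
\widehat\y_t(\x)=\mathop{\rm argmin}_{\y\in\R^{d_2}}\sum_{i=0}^{w-1}a_ig_{t-i}(\x,\y).
\end{equation}
Here $a_i=\eta^i/W$, $W=\sum_{i<w}\eta^i$ and $\eta\in(0,1]$. The window-averaged local regret sums the squared projected gradients of $\widehat F_t$ at $\x_t$. They show that its optimal order is $T/W^2$. Their algorithm WOBO reaches this order with $O(wW)$ oracle calls per round on average, and its single-loop variant reaches $T/W$ with $O(w)$ calls.

Their lower bound does not involve the number of calls, so it leaves open how much of this work is necessary. We study this question for i.i.d.\ streams. These model, for example, hyperparameter tuning on fresh mini-batches, where $d_1$ is moderate and $d_2$ is very large. The environment is then stationary, but the objective (\ref{eq:obo}) still changes by order $1/W$ in every round, so its variation does not distinguish such a stream from an adversarial one.

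We find the trade-off between regret and oracle calls up to logarithmic factors (Table~\ref{tab:1}). Write $d=\min\{d_1,W\}$. One call per round gives regret $T/W$. Up to $\sqrt d$ calls per round give essentially nothing more. Beyond that, the regret falls as $T\sqrt d/(KW)$ until it reaches $T/W^2$ at $K\approx W\sqrt d$. In particular, with a bounded number of hyperparameters, the optimal regret is available at the cost of the single-loop method of~\cite{jia}.

\begin{table}[t]
\caption{Oracle calls and window-averaged local regret for $T\ge W^3$, with $d=\min\{d_1,W\}$. The rows for Algorithm~\ref{alg} assume $\eta=1$ or $\eta^w\le W^{-1/2}$. The lower bound assumes $d_1\ge C\log^4T$.}
\label{tab:1}
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Stream & Calls per Round & Regret Bound & Source\\\hline\hline
WOBO (single loop) & arbitrary & $O(w)$ & $O(T/W)$ & \cite{jia}\\\hline
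WOBO & arbitrary & $O(wW)$ & $O(T/W^2)$ & \cite{jia}\\\hline
Explore, then commit & i.i.d. & $1$ & $O(T/W)$ & Theorem~\ref{thm:commit}\\\hline
Algorithm~\ref{alg} & i.i.d. & $O(K)$ & $\widetilde O\big(\frac{T}{W^2}+\frac{T\sqrt d}{KW}\big)$ & Theorem~\ref{thm:upper}\\\hline
Algorithm~\ref{alg} & i.i.d. & $\widetilde O(W\sqrt d)$ & $O(T/W^2)$ & Theorem~\ref{thm:upper}\\\hline
Lower Bound & i.i.d. & $K$ & $\widetilde\Omega\big(\frac{T}{W^2}+\frac TW\min\{1,\frac{\sqrt d}{K}\}\big)$ & Theorem~\ref{thm:lower}\\\hline
\end{tabular}
\end{table}

For the upper bound, we refine the amortization of~\cite{hazan,jia}, which charges each round $O(1/W)$ for the change in the objective. On an i.i.d.\ stream, the expected charge is only $1/W$ times the generalization gap of the window. Strong convexity of the inner level makes this gap $\widetilde O(\sqrt{d/W})$, with no dependence on $d_2$.

For the lower bound, the difficulty is that the distribution is fixed, so no adversary can supply new hard problems, and the dimension is limited. We place exponentially many search problems in the population objective, and let the random fluctuation of the window decide which of them must be solved at each time.

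\subsection{Related Work}

\textbf{Online Bilevel Optimization.} Window-averaged local regret is due to Hazan, Singh and Zhang~\cite{hazan}. Bilevel versions appear in~\cite{tarzanagh,lin,bohne}, and the version with an averaged inner level is from~\cite{jia}. Guan, Zhou and Liang~\cite{guan} separate single-loop from double-loop methods on adversarial single-level sequences. The stochastic models of~\cite{hmc,bohne,nazari} put noise in the oracle and measure regret on noiseless functions. In our model the oracle is exact and the functions that define the regret are random. Hallak~\cite{hallak} shows that window-averaged regret need not control dynamic regret.

\textbf{Finite-Sum Optimization.} Reducing the gradient of a sum of $n$ functions to $\varepsilon$, from an initial gap $\Delta$, takes $\Theta(n+\sqrt n\,\Delta/\varepsilon^2)$ calls. The upper bound is in~\cite{spider}, with a bilevel version in~\cite{srba}. The lower bound for individually smooth components is due to Peng, Tang and Jia~\cite{peng}. Setting $n=W$ and $\Delta=\varepsilon=1/W$ suggests $W^{3/2}$ calls per round. Our results show that on i.i.d.\ streams this is the right cost only when $d_1$ is of order at least $W$, up to logarithms. Growing strongly convex sums are studied in~\cite{continual}. Our algorithm combines the joint bilevel updates of~\cite{soba,srba} with a weighted form of the ZeroSARAH estimator~\cite{zerosarah}. Its new ingredient is the analysis of the drift.

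\textbf{Lower Bounds for Stationary Points.} We use the zero-chain principle of~\cite{carmon}, and we hide each link behind weakly biased signs as in~\cite{peng}. Those chains use new coordinates for every link, whereas ours reuses them by means of a binary tree. Offline stationarity in fixed dimension is studied in~\cite{bubeck,fixed}.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Norms are Euclidean or operator norms. The set $\X$ is compact and convex, with non-empty interior and diameter $D_x$. Every pair $(f_t,g_t)$ satisfies the following assumptions of~\cite{jia}.

\begin{assumption}\label{asm1}
The function $g_t(\x,\cdot)$ is $\mu_g$-strongly convex. The maps $f_t$, $\nabla f_t$ and $\nabla_\y g_t$ are Lipschitz with constants $L_{f,0}$, $L_{f,1}$ and $L_{g,1}$. Both $\nabla^2_{\x\y}g_t$ and $\nabla^2_{\y\y}g_t$ are $L_{g,2}$-Lipschitz.
\end{assumption}
\begin{assumption}\label{asm2}
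For $\x\in\X$, the minimizer $\y_t^*(\x)$ of $g_t(\x,\cdot)$ satisfies $\|\y_t^*(\x)\|\le D_y$ and $|f_t(\x,\y_t^*(\x))|\le Q$.
\end{assumption}

Our one additional assumption concerns the stream.

\begin{assumption}\label{asm3}
The pairs $(f_t,g_t)$, $t\ge1$, are drawn independently from one unknown distribution.
\end{assumption}

For $t\le0$ we use the padding pair $f_t=0$, $g_t=\frac{\mu_g}2\|\y\|^2$, and we set $a_i=0$ for $i\ge w$. The constants above are positive and known. The symbols $c$, $C$ and $O(\cdot)$ depend only on them and on the parameter $\gamma$ below. A tilde also hides powers of $\log T$.

\subsection{Window-Averaged Local Regret}

Fix $\gamma\in(0,1]$ and let $\GX(\x,\g)=\gamma^{-1}(\x-\Pi_\X(\x-\gamma\g))$ be the gradient mapping. It is $1$-Lipschitz in $\g$ and satisfies $\langle\g,\GX(\x,\g)\rangle\ge\|\GX(\x,\g)\|^2$. The regret is
\[
\Reg_w(T)=\sum_{t=1}^T\big\|\GX(\x_t,\nabla\widehat F_t(\x_t))\big\|^2 .
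\]

\begin{definition}[Algorithms with Budget $K$]\label{def:alg}
In round $t$ the algorithm first outputs $\x_t\in\X$ and then makes adaptive oracle calls. A call names an index $s\le t$ and a point of $\X\times\R^{d_2}$. It returns the values and all existing derivatives of $f_s$ and $g_s$ at that point. The algorithm may be randomized, and has unlimited memory and computation. It has budget $K\ge1$ if it makes at most $KT$ calls in total.
\end{definition}

\subsection{Hypergradient-Based Updates}

For a pair $P=(f,g)$ and $\z=(\x,\y,\vv)$, define
\[
\LL_P(\z)=f-\langle\vv,\nabla_\y g\rangle,\qquad
G_P(\z)=\big(\nabla_\x f-\nabla^2_{\x\y}g\,\vv,\ \ \nabla_\y g,\ \ \nabla^2_{\y\y}g\,\vv-\nabla_\y f\big),
\]
with all functions evaluated at $(\x,\y)$. Both are linear in $P$. Superscripts $x,y,v$ denote the three blocks. We write $\LL_s,G_s$ for the pair of round $s$. Our algorithms use a call only to evaluate $G_s(\z)$, which takes two gradients and two Hessian-vector products.

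A \emph{mixture} is a convex combination or expectation of admissible pairs. Examples are the window pair $\Ph_t=\sum_ia_i(f_{t-i},g_{t-i})$ and the population pair $\bar P=\E(f_1,g_1)$. For a mixture $P$, let $\z_P(\x)=(\x,\y_P(\x),\vv_P(\x))$ solve $G_P^y=G_P^v=0$, and let $F_P(\x)=f(\x,\y_P(\x))$. Then $\widehat F_t=F_{\Ph_t}$ and
\[
\LL_P(\z_P(\x))=F_P(\x),\qquad G_P(\z_P(\x))=(\nabla F_P(\x),0,0).
\]
Since $\|\nabla_\y g(\x,0)\|\le L_{g,1}D_y$, the point $\z_P(\x)$ lies in $\mathcal Z=\X\times\mathcal Y\times\mathcal V$, where $\mathcal Y$ and $\mathcal V$ are the centered balls of radii $L_{g,1}D_y/\mu_g$ and $L_{f,0}/\mu_g$. The assumptions and the standard smoothness bounds~\cite[Lemma 16]{tarzanagh} give a constant $L\ge\max\{1,L_{g,1}\}$ with the following property. For every mixture, $\LL_P$ and $G_P$ are $L$-bounded and $L$-Lipschitz on $\mathcal Z$, and $\y_P$, $\vv_P$, $\nabla F_P$ are $L$-Lipschitz on $\X$.

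Given an estimate $\h$ of $G_P(\z)$ and a step size $\tau\le\gamma$, we update all three variables by
\[
\mathrm{Step}_\tau(\z,\h)=\big(\x-\tau\GX(\x,\h^x),\ \Pi_{\mathcal Y}(\y-\alpha\h^y),\ \Pi_{\mathcal V}(\vv-\alpha\h^v)\big)\in\mathcal Z,
\qquad \alpha=\frac{144L^4}{\mu_g^3}\,\tau .
\]

\section{Online Bilevel Optimization on I.I.D.\ Streams}

\subsection{Variance-Reduced Window-Averaged Optimizer}

Algorithm~\ref{alg} maintains an estimate $\h$ of $G_{\Ph_t}(\z)$ and a stored evaluation $\rr_s$ of each $G_s$ in the window. The average $\bar\rr=\sum_ia_i\rr_{t-i}$ is kept up to date incrementally. Ages $i$ are sampled with probabilities $\pi_i=\sqrt{a_i}/A$, where $A=\sum_i\sqrt{a_i}$.

\begin{algorithm}[ht]
\caption{Variance-Reduced Window-Averaged Online Bilevel Optimizer}\label{alg}
\textbf{Input}: $\z\in\mathcal Z$, $K$, $\tau$, $w$, $\eta$.\\
\textbf{Output}: Decisions $\{\x_t\}_{t=1}^T$.
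\begin{algorithmic}[1]
\STATE Set $p=1/W$, let $\x_1$ be the first block of $\z$, and set $\h=\rr_s=G_0(\z)$ for $s\le0$
\FOR{$t=1$ to $T$}
\STATE Output $\x_t$
\STATE \emph{Shift:} $\h\leftarrow\eta\h+\frac1W\big(G_t(\z)-\eta^wG_{t-w}(\z)\big)$, \ $\rr_t\leftarrow G_t(\z)$
\FOR{$k=1$ to $K$}
\STATE Record the first block $\x_{t,k}$ of $\z$ and set $\z^+\leftarrow\mathrm{Step}_\tau(\z,\h)$
\STATE Draw $i\sim\pi$ and set $s=t-i$
\STATE $\h\leftarrow(1-p)\h+p\bar\rr+\frac{a_i}{\pi_i}\big(G_s(\z^+)-(1-p)G_s(\z)-p\,\rr_s\big)$
\STATE $\rr_s\leftarrow G_s(\z)$, \ $\z\leftarrow\z^+$
\ENDFOR
\STATE Draw $\x_{t+1}$ uniformly from $\x_{t,1},\dots,\x_{t,K}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In a uniform window ($\eta=1$), the oldest pair leaves with its full weight, and the iterate may be correlated with that particular pair. We handle this by \emph{rotation}. We run four copies of Algorithm~\ref{alg} and split time into epochs of $\lfloor w/2\rfloor$ rounds. The copies take turns being active for one epoch. All copies perform the shift in every round, but only the active one takes steps and supplies decisions. A copy sets $\h\leftarrow\bar\rr$ just before it becomes active.

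\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm1}--\ref{asm3} hold, let $T\ge W^2$, and put $\bar d=\min\{W,\ d_1\ln(e+D_x)\}$. Suppose that $\eta^w\le W^{-1/2}$, or that $\eta=1$, $w\ge2$ and rotation is used. With $\tau=c/\sqrt W$ for a small enough constant $c$, Algorithm~\ref{alg} makes at most $2K+8$ calls in each round and satisfies
\[
\E\,\Reg_w(T)=O\Big(\frac{T}{W^2}+\frac{T\sqrt{\bar d}}{KW}\Big).
\]
\end{theorem}

\begin{remark}\label{rem}
Without rotation, the proof gives the same bound for every window with $\sqrt{\bar d}$ replaced by $\sqrt{\bar d}+\eta^w\sqrt W$. It also gives the bound for arbitrary streams with $\bar d$ replaced by $W$. The step size is the same in all these cases.
\end{remark}

\subsection{One Call per Round}

For small budgets it is better not to follow the window at all. Let $N=\lceil W\rceil$. \emph{Explore, then commit} divides the first $N^2$ rounds into $N$ batches of $N$ rounds. In each batch it holds $\z$ fixed, averages $G_t(\z)$ over the batch to form $\h$, and then applies $\mathrm{Step}_\tau$ with a small constant $\tau$. Afterwards it draws one of the $N$ held points uniformly and plays its first block in all remaining rounds.

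\begin{theorem}\label{thm:commit}
Under Assumptions~\ref{asm1}--\ref{asm3}, for every window, this algorithm has $\E\,\Reg_w(T)=O(W^2+T/W)$.
\end{theorem}

\subsection{Lower Bound}

No algorithm improves on the better of these two guarantees by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $(w,\eta)$ be any window, and let $T\ge\max\{2,W^3\}$, $d_1\ge C\log^4T$ and $d=\min\{d_1,W\}$. For every algorithm with budget $K$, there are a box $\X\subseteq[-1,1]^{d_1}$ and a stream satisfying Assumptions~\ref{asm1}--\ref{asm3} such that
\[
\E\,\Reg_w(T)\ge c\Big(\frac{T}{W^2}+\frac{T}{W\log^{24}T}\min\Big\{1,\frac{\sqrt d}{K}\Big\}\Big).
\]
In this stream $g_t=\frac{\mu_g}2\|\y\|^2$, and $f_t$ does not depend on $\y$.
\end{theorem}

We have not tried to optimize the power of the logarithm. The three theorems together give our main result.

\begin{corollary}
Let $W\ge2$, $T\ge W^3$ and $d_1\ge C\log^4T$, and let $\eta=1$ or $\eta^w\le W^{-1/2}$. Over domains $\X\subseteq[-1,1]^{d_1}$ and i.i.d.\ streams, the minimax expected regret of algorithms with budget $K$ is
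\[
\widetilde\Theta\Big(\frac{T}{W^2}+\frac TW\min\Big\{1,\frac{\sqrt d}K\Big\}\Big)
\]
for every $d_2$. A budget of $\widetilde\Theta(W\sqrt d)$ is necessary and sufficient for regret $O(T/W^2)$.
\end{corollary}

\section{Conclusion and Discussion}

On i.i.d.\ streams, the cost of the optimal window-averaged regret is, up to logarithms, the finite-sum cost $W^{3/2}$ times the generalization rate $\sqrt{d/W}$ of the upper-level variable. Because the hard instances are single-level, the same rate holds for the original local regret of~\cite{hazan}.

Several questions remain. Our bounds need not match for $d_1$ below polylogarithmic size, or for windows with $W^{-1/2}<\eta^w<1$. We have not tracked the condition number. Algorithm~\ref{alg} stores $O(w)$ vectors and, unlike WOBO, uses the bound $D_y$. It would also be useful to interpolate between i.i.d.\ and slowly drifting streams.

\appendix

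\section{Proofs of the Upper Bounds}

\subsection{Preliminary Lemmas}

Let $\omega_t=\sum_{i<t}a_i$ be the weight that $\Ph_t$ puts on non-padding pairs.

\begin{lemma}\label{lem:weights}
We have $\sum_ia_i^2\le1/W$, $A\le2\sqrt W$ and $\sum_{t\ge0}(1-\omega_t)\le W$. Moreover, $a_i\ge1/(2W)$ for $i\le W/2$, and $\omega_t\ge1/4$ for $t\ge W$. Finally,
\begin{equation}\label{eq:rec}
\Ph_t-\Ph_{t-1}=\tfrac1W\big[(f_t,g_t)-(1-\eta^w)\Ph_{t-1}-\eta^w(f_{t-w},g_{t-w})\big].
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from $a_i\le1/W$, and the second from $\eta^{i/2}\le\eta^{\lfloor i/2\rfloor}$. For the third, $1-\omega_t$ is at most $\eta^t$ and vanishes for $t\ge w$. The identity $(1-\eta)W=1-\eta^w$ gives (\ref{eq:rec}). It also gives $\eta^i\ge1-i/W$, which implies the two lower bounds.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $P,P'$ be mixtures with $\|(G_{P'}-G_P)(\z_P(\x))\|\le\varepsilon$. Then
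\[
\|\z_{P'}(\x)-\z_P(\x)\|+\|\nabla F_{P'}(\x)-\nabla F_P(\x)\|\le C\varepsilon,\qquad
|F_{P'}(\x)-\LL_{P'}(\z_P(\x))|\le C\varepsilon^2 .
\]
\end{lemma}
\begin{proof}
Write $\z_P(\x)=(\x,\y,\vv)$ and $\z_{P'}(\x)=(\x,\y',\vv')$. Strong convexity gives $\|\y'-\y\|\le\varepsilon/\mu_g$. Hence $\|G^v_{P'}(\x,\cdot,\vv)\|\le C\varepsilon$ on the segment $[\y,\y']$. At $\y'$ this yields $\|\vv'-\vv\|\le C\varepsilon$, and the gradient bound follows since $G_{P'}$ is Lipschitz. For the last claim, note that $F_{P'}(\x)=\LL_{P'}(\x,\y',\vv)$ and $\nabla_\y\LL_{P'}=-G^v_{P'}$, and integrate along the segment.
\end{proof}

The \emph{generalization gap} of a mixture $P$ is
\[
\Gamma(P)=\sup_{\x\in\X}\big\|(\LL_P-\LL_{\bar P},\,G_P-G_{\bar P})(\z_{\bar P}(\x))\big\|.
\]
The supremum is over $\x$ only, which is why $d_2$ will not appear. By Lemma~\ref{lem:pert}, for all mixtures $P,P'$ and all $\x$,
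\begin{equation}\label{eq:gap}
\|\z_P(\x)-\z_{\bar P}(\x)\|\le C\Gamma(P),\qquad
|\LL_{P'}(\z_P(\x))-F_{\bar P}(\x)|\le\Gamma(P')+C\Gamma(P).
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $\rho=\sqrt{\bar d/W}$. Let $P=\sum_sb_s(f_s,g_s)$ be a mixture with deterministic weights satisfying $\sum_sb_s^2\le2/W$. Then $\E\,\Gamma(P)\le C(\rho+\sum_{s\le0}b_s)$.
\end{lemma}
\begin{proof}
Since $\Gamma\le C$, we may assume $\bar d<W$. The padding contributes at most $C\sum_{s\le0}b_s$. The rest is at most $\sup_\x\|Z(\x)\|$, where
\[
Z(\x)=\sum_{s\ge1}b_s(\psi_s(\x)-\E\psi_s(\x)),\qquad \psi_s(\x)=(\LL_s,G_s)(\z_{\bar P}(\x)).
\]
The $\psi_s$ are independent, bounded by $C$, and $C$-Lipschitz for the metric $\mathsf m(\x,\x')=\min\{1,\|\x-\x'\|\}$. Second moments give $\E\|Z(\x)\|\le C/\sqrt W$ and $\E\|Z(\x)-Z(\x')\|\le C\,\mathsf m(\x,\x')/\sqrt W$. By McDiarmid's inequality, $\|Z(\x)-Z(\x')\|$ then has sub-Gaussian norm at most $C\,\mathsf m(\x,\x')/\sqrt W$, and so does $\|Z(\x)\|-\|Z(\x')\|$. Dudley's entropy bound for sub-Gaussian increments~\cite[Section 8.1]{hdp} gives
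\[
\E\sup_\x\|Z(\x)\|\le\frac C{\sqrt W}\Big(1+\int_0^1\sqrt{d_1\ln(1+2D_x/\varepsilon)}\,d\varepsilon\Big)\le C\rho.\qedhere
\]
\end{proof}

We measure progress with the bounded potential
\[
\Psi_P(\z)=F_P(\x)+\delta_P(\z)^2,\qquad \delta_P(\z)=\tfrac{2L}{\mu_g}\|\y-\y_P(\x)\|+\|\vv-\vv_P(\x)\|.
\]

\begin{lemma}\label{lem:step}
Let $\z^+=\mathrm{Step}_\tau(\z,\h)$, where $\tau\le\min\{\gamma,1/(2L)\}$ and $\alpha\le1/L$. Put $e=\|\h-G_P(\z)\|$ and $R=\|\GX(\x,\h^x)\|^2+\delta_P(\z)^2$. Then
\begin{gather*}
\Psi_P(\z^+)\le\Psi_P(\z)-\tfrac\tau4R+C\tau e^2,\\
\tau^{-2}\|\z^+-\z\|^2+\|\GX(\x,\nabla F_P(\x))\|^2\le C(R+e^2).
\end{gather*}
\end{lemma}
\begin{proof}
Write $\g=\GX(\x,\h^x)$ and $\delta=\delta_P(\z)$. Since $\|\z-\z_P(\x)\|\le\delta$, we have $\|\h-(\nabla F_P(\x),0,0)\|\le e+L\delta$. This proves the second claim. Smoothness gives
\[
F_P(\x^+)-F_P(\x)\le-\tau\|\g\|^2+\tau(e+L\delta)\|\g\|+\tfrac{L\tau^2}2\|\g\|^2\le-\tfrac\tau2\|\g\|^2+2\tau e^2+2L^2\tau\delta^2.
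\]
Let $\delta_y,\delta_v$ be the two distances in the definition of $\delta$. Gradient steps on the two strongly convex subproblems are contractions, so
\[
\delta_y^+\le(1-\alpha\mu_g)\delta_y+\alpha e+L\tau\|\g\|,\qquad
\delta_v^+\le(1-\alpha\mu_g)\delta_v+\alpha(e+L\delta_y)+L\tau\|\g\|.
\]
With $C_1=3L^2/\mu_g$, these give $\delta^+\le(1-\alpha\mu_g/2)\delta+C_1(\alpha e+\tau\|\g\|)$. Our choice of $\alpha$ makes $\alpha\mu_g/2=8C_1^2\tau$. By convexity of the square,
\[
(\delta^+)^2\le(1-8C_1^2\tau)\delta^2+\frac{\alpha^2e^2+\tau^2\|\g\|^2}{4\tau}.
\]
Adding the bound for $F_P$ and using $C_1\ge L\ge1$ proves the first claim.
\end{proof}

\begin{lemma}\label{lem:est}
In Algorithm~\ref{alg}, with or without rotation, let $e=\|\h-G_{\Ph_t}(\z)\|$ at the start of a step. Summing over all steps, $\sum\E e^2\le196L^2W\sum\E\|\z^+-\z\|^2$.
\end{lemma}
\begin{proof}
Let $\varepsilon_i=\|G_{t-i}(\z)-\rr_{t-i}\|$ and $u=L\|\z^+-\z\|$. Condition on everything before the draw of $i$, which determines $\z^+$. The new error vector is $(1-p)$ times the old one, plus the centered version of
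\[
\tfrac{a_i}{\pi_i}\big[G_s(\z^+)-G_s(\z)+p\,(G_s(\z)-\rr_s)\big].
\]
By Lemma~\ref{lem:weights}, $\sum_ia_i^2/\pi_i\le2$, $a_i^2/\pi_i\le4Wa_i\pi_i$ and $\sum_ia_i/\pi_i\le4W$. Therefore
\[
\E(e^+)^2\le(1-p)e^2+4u^2+8p\sum_ia_i\pi_i\varepsilon_i^2 .
\]
Entry $i$ is refreshed with probability $\pi_i$, so Young's inequality gives
\[
\E(\varepsilon_i^+)^2\le(1+\tfrac{\pi_i}2)(1-\pi_i)\varepsilon_i^2+(1+\tfrac2{\pi_i})u^2\le(1-\tfrac{\pi_i}2)\varepsilon_i^2+\tfrac3{\pi_i}u^2.
\]
Thus $U=e^2+16p\sum_ia_i\varepsilon_i^2$ satisfies $\E U^+\le U-pe^2+196u^2$.

Initially $U=0$. A shift multiplies $e$ by $\eta$, does not increase the weight of any old entry, and adds an exact entry. So it does not increase $U$. With rotation, a copy about to become active has either never moved or has been idle for $3\lfloor w/2\rfloor\ge w$ rounds. All its entries are then exact, and the reset makes $U=0$. Telescoping proves the lemma.
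\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\Psi_t,\delta_t$ for $\Psi_{\Ph_t},\delta_{\Ph_t}$, and let $\Sigma$ be the expected sum of $R$ over all $KT$ steps. Note that $\rho\ge W^{-1/2}$.

\textbf{Step 1: Reducing the regret to the drift.}
Lemmas~\ref{lem:step} and~\ref{lem:est} give $\sum\E e^2\le CW\tau^2(\Sigma+\sum\E e^2)$. We choose $\tau=c/\sqrt W$ so small that $\sum\E e^2\le\Sigma$ and the terms $C\tau e^2$ in Lemma~\ref{lem:step} have expected sum at most $\tau\Sigma/16$. By (\ref{eq:rec}), Lemma~\ref{lem:pert} applies to consecutive windows with $\varepsilon=2L/W$. So $\nabla\widehat F_t$ and $\delta_t$ change by at most $C/W$ per round. The random choice of $\x_{t+1}$ and Lemma~\ref{lem:step} now give
\begin{equation}\label{eq:reg}
\E\,\Reg_w(T)\le C\big(1+T/W^2+\Sigma/K\big).
\end{equation}
Let $\z=(\x,\y,\vv)$ be the state of the active copy at the start of round $t$. Define the drift $J_t=\widehat F_t(\x)-\widehat F_{t-1}(\x)$. Then
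\[
\Psi_t(\z)-\Psi_{t-1}(\z)\le J_t+\frac{C\delta_t(\z)}W\le J_t+\frac\tau8\delta_t(\z)^2+\frac C{\tau W^2}.
\]
Here $\delta_t(\z)^2$ is at most the value of $R$ in the first step of the round. Telescoping the potential of each copy yields
\begin{equation}\label{eq:tele}
\frac\tau{16}\Sigma\le C+\frac{CT}{W^{3/2}}+\sum_{t=1}^T\E J_t+J_{\rm idle}.
\end{equation}
The term $J_{\rm idle}$ is the expected total change of the potentials during the idle periods that precede active epochs. It is zero without rotation. By the second claim of Lemma~\ref{lem:pert} and (\ref{eq:rec}),
\begin{equation}\label{eq:drift}
J_t=\frac1W\big[\LL_t-(1-\eta^w)\LL_{\Ph_{t-1}}-\eta^w\LL_{t-w}\big](\widehat\z)+O(W^{-2}),\qquad \widehat\z=\z_{\Ph_{t-1}}(\x).
\end{equation}
In particular $J_t\le C/W$ on any stream. Under Assumption~\ref{asm3}, $\widehat\z$ is independent of $(f_t,g_t)$, so in expectation we may replace $\LL_t$ by $\LL_{\bar P}$.

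\textbf{Step 2: Exponential windows.}
By (\ref{eq:gap}), both $\LL_{\bar P}(\widehat\z)$ and $\LL_{\Ph_{t-1}}(\widehat\z)$ are within $C\Gamma(\Ph_{t-1})$ of $F_{\bar P}(\x)$. Lemmas~\ref{lem:uniform} and~\ref{lem:weights} give
\[
\sum_t\E J_t\le\frac CW\sum_t\big(\rho+\eta^w+1-\omega_{t-1}\big)\le C\Big(1+\frac{(\rho+\eta^w)T}W\Big).
\]

\textbf{Step 3: Uniform windows.}
Consider a round $t$ of an epoch that starts at $t_0+1$, where $t_0\ge w$. Let $\mathcal S=\{t-w,\dots,t_0\}$, so that $|\mathcal S|>w/2$.

The point $\z$ with which the copy starts this epoch depends only on rounds up to $t_0-w$, and its stored values are exact. All indices of $\mathcal S$ stay in the window, with equal weights, through round $t-1$. Fix $s\in\mathcal S$. Exchange the pairs with indices $s$ and $t-w$, and exchange these two indices in the draws of rounds $t_0+1,\dots,t-1$. This preserves the probability law and leaves $\x$ and $\Ph_{t-1}$ unchanged. Hence $\E\LL_{t-w}(\widehat\z)=\E\LL_s(\widehat\z)$.

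We may therefore replace $\LL_{t-w}$ in (\ref{eq:drift}) by $\LL_{P'}$, where $P'$ is the uniform mixture over $\mathcal S$. By (\ref{eq:gap}) and Lemma~\ref{lem:uniform},
\[
\E J_t\le\frac CW\big(\E\Gamma(P')+\E\Gamma(\Ph_{t-1})+W^{-1}\big)\le\frac{C\rho}W .
\]
The at most three epochs with $t_0<w$ contribute $O(1)$ in total.

During an idle period from $t'$ to $t_0$ the point $\z$ is fixed. By (\ref{eq:gap}), its potential changes by at most $C(\Gamma(\Ph_{t'})+\Gamma(\Ph_{t_0}))$. The expectation is at most $C\rho$ when $t'\ge w$, and only $O(1)$ periods have $t'<w$. There are $O(T/W)$ periods. Thus $\sum_t\E J_t+J_{\rm idle}\le C(1+\rho T/W)$.

\textbf{Step 4: Conclusion.}
In both cases, (\ref{eq:tele}) and $T\ge W^2$ give $\Sigma\le C\sqrt W(1+\rho T/W)\le CT\sqrt{\bar d}/W$. Substituting into (\ref{eq:reg}) proves the theorem. Keeping the term $\eta^w$ in Step 2, or using only $J_t\le C/W$, proves Remark~\ref{rem}.\qed

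\subsection{Proof of Theorem~\ref{thm:commit}}

Apply Lemma~\ref{lem:step} with $P=\bar P$. Each batch is independent of the point held during it, so $\E e^2\le L^2/N$. Telescoping over the $N$ steps shows that the committed point $\x$ satisfies $\E\|\GX(\x,\nabla F_{\bar P}(\x))\|^2\le C/W$.

At time $t>N^2$, rounds up to $N^2$ carry weight $1-\omega_{t-N^2}$, and later pairs are independent of $\x$. Hence
\[
\E\big\|(G_{\Ph_t}-G_{\bar P})(\z_{\bar P}(\x))\big\|^2\le C\big(W^{-1}+1-\omega_{t-N^2}\big).
\]
By Lemma~\ref{lem:pert}, the same bound holds for $\E\|\nabla\widehat F_t(\x)-\nabla F_{\bar P}(\x)\|^2$. Sum over $t$ using Lemma~\ref{lem:weights}, and add $O(N^2)$ for the first $N^2$ rounds.\qed

\section{Proof of the Lower Bound}

In this appendix $C$ denotes absolute constants. On a box, each coordinate of $\GX(\x,\g)$ has absolute value $\min\{|g_k|,\ \mathrm{room}_k/\gamma\}$, where $\mathrm{room}_k$ is the distance to the boundary in the descent direction. It is therefore enough to treat $\gamma=1$. Also, multiplying the losses by $\varepsilon\le1$ multiplies the regret of given decisions by at least $\varepsilon^2$.

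\subsection{A Chain in Logarithmically Many Blocks}

Take a complete binary tree with $\ell$ levels of internal nodes. Number its $m=2^\ell-1$ internal nodes $1,\dots,m$ from left to right (in-order), and its leaves $0,\dots,m$ from left to right. Leaf $j-1$ is then the last leaf in the left subtree of node $j$, and leaf $j$ is the first leaf in its right subtree.

Let $\mathcal B=[-D^{-1/2},D^{-1/2}]^D$. The variable $\bxi\in\mathcal B^\ell$ has one block per level, and $\bxi[j]$ denotes the block of the level containing node $j$. Node $j$ has a \emph{secret} $\uu_j\in\{\pm D^{-1/2}\}^D$ and a \emph{hint} $\bz_j\in\R^D$. Put $\beta_j=\langle\uu_j,\bxi[j]\rangle\in[-1,1]$.

Fix smooth non-decreasing functions $b,\phi:\R\to[0,1]$ such that
\[
b=0\text{ on }(-\infty,\tfrac58],\quad b=1\text{ on }[\tfrac34,\infty),\qquad
\phi=0\text{ on }(-\infty,\tfrac12],\quad\phi'\ge1\text{ on }[\tfrac58,\tfrac34].
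\]
Let $\theta\in(0,1]$. Give leaf $j$ the value $\theta(\ell+2)j+\langle\bz_{j+1},\bxi[j+1]\rangle$, omitting the inner product for $j=m$. Give node $j$ the value
\begin{equation}\label{eq:tree}
V_j=\theta\phi(\beta_j)+(1-b(\beta_j))\,V_{\rm left}+b(\beta_j)\,V_{\rm right},
\end{equation}
where $V_{\rm left},V_{\rm right}$ are the values of its children. Let $H(\bxi;\bz)$ be minus the value of the root. It is affine in the hints.

\begin{lemma}\label{lem:tree}
Let $\Xi=4\theta m\ell+\max_j\|\bz_j\|$. The following hold on $\mathcal B^\ell$.
\begin{enumerate}
\item[(a)] $|H|\le\Xi$, $\|\nabla H\|\le C\ell\,\Xi$ and $\|\nabla^2H\|\le C\ell^2\Xi$. Moreover,
$\|\nabla H(\bxi;\bz)-\nabla H(\bxi;\bz')\|\le C\ell\max_j\|\bz_j-\bz_j'\|$.
\item[(b)] If $\beta_m<1/2$, some node $j$ has $\beta_j\le3/4$ and $\nabla_{\bxi[j]}H(\bxi;\theta\uu)=-\varsigma\uu_j$ with $\varsigma\ge\theta$.
\item[(c)] Let $H^{(j)}$ be obtained by replacing $b(\beta_l)$ and $\phi(\beta_l)$ by $0$ for all $l\ge j$. Then $H^{(j)}$ involves only $\uu_1,\dots,\uu_{j-1}$ and $\bz_1,\dots,\bz_j$. It equals $H$ near any point with $\beta_l<1/2$ for all $l\ge j$.
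\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every value is a convex combination of leaf values plus a term in $[0,\theta\ell]$, so it is bounded by $\Xi$. Differentiate (\ref{eq:tree}). The gradient at a node is a convex combination of the gradients at its children, plus a term of norm at most $C\Xi$. The Hessian is likewise a convex combination plus a term of norm at most $C\ell\,\Xi$. Induction over the $\ell$ levels gives the bounds. The difference for two sets of hints obeys the same recursion with $\theta=0$ and hints $\bz-\bz'$.

(b) Walk down from the root. Turn left at node $j$ if $\beta_j<5/8$, turn right if $\beta_j>3/4$, and stop otherwise. Let $j$ be any node on this walk. The gates $b$ at its proper ancestors are locally constant. So locally $-H$ equals $V_j$ plus terms that depend on other blocks.

Below node $j$, only leaf $j-1$ uses the block $\bxi[j]$, and it does so through the term $\theta\beta_j$. Hence $\nabla_{\bxi[j]}H=-\varsigma\uu_j$, where
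\[
\varsigma=\theta\phi'(\beta_j)+b'(\beta_j)(V_{\rm right}-V_{\rm left})+\theta\cdot(\text{weight of leaf $j-1$ in }V_j).
\]
All three terms are non-negative, because
\[
V_{\rm left}\le\theta[(\ell+2)(j-1)+1+\ell]=\theta[(\ell+2)j-1]\le V_{\rm right}.
\]
If the walk stops at node $j$, the first term is at least $\theta$. Otherwise it ends at a leaf, which is not leaf $m$ because $\beta_m<1/2$. Call it leaf $j-1$. Then the walk turned left at node $j$, and the third term equals $\theta$.

(c) Leaf $l\ge j$ lies in the right subtree of node $l$, so it has weight zero in $H^{(j)}$. The last claim holds because $b$ and $\phi$ vanish below $1/2$.
\end{proof}

Sharing blocks makes the curvature grow with the total depth $\theta m\ell$ of the chain. This will be harmless, because we take $\theta\approx W^{-1/2}$ and $m\le\sqrt W$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use one instance for each of the two terms, and take the one with the larger regret.

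For the first term, let $f_t(\x)=c\,([\x]_1^2/2+\sigma_t[\x]_1)$ on $[-1,1]^{d_1}$, with independent uniform signs $\sigma_t$ and a small $c$. A gradient step on $\widehat F_t$ stays in the box, so the gradient mapping equals the gradient. The sign $\sigma_t$ is independent of $\x_t$ and of earlier signs, so each round contributes at least $c^2/W^2$ in expectation.

For the second term, let $q=\lceil C_0\ln T\rceil$, where $C_0$ is a sufficiently large absolute constant. By hypothesis $d_1\ge q^4$. We may assume $W\ge q^5$ and $K\le W^{3/2}\le T$, since otherwise the first term dominates.

\textbf{Step 1: Constructing the distribution.}
The variable consists of $M$ independent \emph{slots}. Set
\begin{gather*}
M=\lfloor\min\{d_1/q^4,W\}\rfloor,\qquad \ell=\lfloor\log_2(\sqrt M+1)\rfloor,\qquad m=2^\ell-1,\qquad D=q^3,\\
\theta=\frac{q^2}{\sqrt W},\qquad n=\Big\lfloor\frac1{64\theta^2}\Big\rfloor,\qquad
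B=\min\Big\{\Big\lfloor\frac W2\Big\rfloor,\Big\lceil\frac{mn}{40K}\Big\rceil\Big\},\qquad r=\max\Big\{1,\frac BM\Big\},\\
\nu=\frac q{\sqrt{WM}},\qquad \epsilon=\frac1{q^4}\sqrt{\frac{rM}W},\qquad\lambda=\frac1{q^6}\sqrt{\frac rW}.
\end{gather*}
Solving one chain will take $mn$ calls, and $B$ is a number of rounds in which the algorithm typically cannot afford that many. We have $\sqrt M/3\le m\le\sqrt M$, $\ell\le q/2$, $rM\le W$, $M\ge d/(2q^4)$ and $n\ge W/(128q^4)$. Consequently
\begin{equation}\label{eq:par}
\lambda\le\epsilon,\quad M\lambda^2\le1,\quad \theta m\le q^2,\quad
\lambda^2\theta m\ell\le\frac{\nu\epsilon^2}{q^2},\quad
\lambda\theta=\frac{\nu\epsilon}q=\frac{\sqrt r}{q^4W},
\end{equation}
and
\begin{equation}\label{eq:B}
B\ge\frac{W}{Cq^6}\min\Big\{1,\frac{\sqrt d}K\Big\}.
\end{equation}

Slot $i$ contains a \emph{key} $\kk_i\in[-1,1]^q$ and a chain variable $\bxi_i\in\lambda\mathcal B^\ell$. This uses $M(q+\ell D)\le d_1$ coordinates. The remaining coordinates range over $[-1,1]$ and are ignored.

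Partition $\R^q$ by a uniformly shifted grid into half-open cubic \emph{cells} of side $q^2\epsilon$. At most $(4q^2\sqrt W)^q\le T^q$ cells meet $[-1,1]^q$. For each such cell $\CC$, let $\chi_\CC:\R^q\to[0,1]$ be a product of smooth one-dimensional cutoffs with the following properties. It is supported in the interior of $\CC$. It equals $1$ at points of $\CC$ whose distance to the boundary is at least $\epsilon$. Its first and second partial derivatives are bounded by $C/\epsilon$ and $C/\epsilon^2$.

Each pair $(i,\CC)$ has its own chain $H_{i,\CC}$ with independent uniform secrets. The secrets and the grid are drawn once. Given them, each round $t$ independently draws:
\begin{itemize}
\item a uniform slot $I_t\in\{1,\dots,M\}$ and a uniform vector $\bs_t\in\{\pm1\}^q$;
\item for every secret $\uu_j$ of every chain, a hint obtained by flipping each sign of $\uu_j$ independently with probability $(1-\theta)/2$. This hint has norm $1$ and mean $\theta\uu_j$.
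\end{itemize}
With $\bz_{t,i,\CC}$ denoting the hints of round $t$ for chain $(i,\CC)$, the loss is
\begin{equation}\label{eq:loss}
f_t(\x)=-\langle\bs_t,\kk_{I_t}\rangle+\frac\nu2\sum_{i=1}^M\|\kk_i\|^2
+\lambda^2\sum_{i=1}^M\sum_\CC\chi_\CC(\kk_i)\,H_{i,\CC}(\bxi_i/\lambda;\bz_{t,i,\CC}).
\end{equation}

At most one cell is active in each slot. By Lemma~\ref{lem:tree}(a) and (\ref{eq:par}), the chain term of one slot has value, gradient and Hessian bounded by $Cq^5\lambda^2$, $Cq^5\lambda$ and $Cq^5$. The slots use disjoint variables, $M\lambda^2\le1$ and $\nu M\le q$. So the value, gradient and Hessian of $f_t$ are all bounded by $Cq^5$ on $\X$. After multiplication by $c/q^5$, the stream satisfies Assumptions~\ref{asm1}--\ref{asm3} for every choice of secrets and grid. We analyze (\ref{eq:loss}) and apply this factor at the end.

\textbf{Step 2: Each chain takes $mn$ calls to solve.}
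Say that a call \emph{touches} $(i,\CC)$ if its key $\kk_i$ lies in $\CC$. The answer to any other call does not involve that chain. A \emph{submitted point} is a query point or a decision, and there are at most $2T^2$ of them. For chain $(i,\CC)$, the quantities $\beta_j$ are evaluated at $\bxi_i/\lambda$. Let $\mathcal E$ be the event that the following hold for every chain.
\begin{enumerate}
\item[(i)] Every point submitted after at most $mn$ answers to calls touching the chain has $\beta_m<1/2$.
\item[(ii)] For all $t\le T$ and all nodes $j$, the hints $\bz_{s,j}$ satisfy $\|\sum_{s=1}^ta_{t-s}(\bz_{s,j}-\theta\uu_j)\|\le2/\sqrt W$.
\end{enumerate}
We claim that $\Pr(\mathcal E)\ge0.99$.

For (i), fix a chain. Consider a modified run in which the $k$-th touching call, for $k\le mn$, is answered with $H^{(\lceil k/n\rceil)}$ in place of $H$. The run is stopped if it attempts a further touching call or exceeds the budget.

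Fix a node $j$, and condition on all randomness other than $\uu_j$ and its hints. By Lemma~\ref{lem:tree}(c), the first $jn$ touching answers depend on these only through at most $n$ of the hints. Given $\uu_j$, the hints are i.i.d. So we may generate $n$ hints in advance and hand them out in the order in which new indices are read. Every point submitted after at most $jn$ touching answers is then a function of these $n$ hints.

Given the $n$ hints, the coordinates of $\uu_j$ are independent. Denote their conditional means by $\mu_k/\sqrt D$. Let $P_\pm$ be the laws of the $n$ observed signs in one coordinate under the two possible signs of the secret. Then
\[
\E\mu_k^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2
=2-2(1-\theta^2)^{n/2}\le2n\theta^2\le\frac1{32}.
\]
The $\mu_k^2$ are independent and lie in $[0,1]$. By Hoeffding's inequality, the conditional mean of $\uu_j$ has norm at most $1/4$, except with probability $e^{-D/512}$. For each of the points above, Hoeffding's inequality also shows that $\beta_j$ exceeds its conditional mean by $1/4$ or more with probability at most $e^{-D/32}$. So all these points have $\beta_j<1/2$, except with probability $e^{-D/512}+2T^2e^{-D/32}$.

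Suppose this holds for every $j$. Then the $k$-th touching call has $\beta_l<1/2$ for all $l\ge\lceil k/n\rceil$, and by Lemma~\ref{lem:tree}(c) its modified answer is the true one. By induction the two runs coincide until the modified run stops, which gives (i).

For (ii), write the coordinates of the sum as $Y_k/\sqrt D$. Given $\uu_j$, the $Y_k$ are independent and sub-Gaussian with variance proxy $\sum_ia_i^2\le1/W$. Hence $\E e^{WY_k^2/4}\le\sqrt2$, and Markov's inequality bounds the failure probability for one $t$ by $(\sqrt2/e)^D\le e^{-D/2}$.

There are at most $T^{q+2}$ triples $(i,\CC,j)$, and $D=q^3$. A union bound proves the claim.

\textbf{Step 3: The window keeps selecting untouched cells.}
Let $W\le t\le T$. The first two terms of (\ref{eq:loss}) contribute $\omega_t\nu(\kk_i-\kk^*_{t,i})$ to $\nabla_{\kk_i}\widehat F_t$, where
\[
\kk_{t,i}^*=\frac{\mathbf S_{t,i}}{\omega_t\nu},\qquad \mathbf S_{t,i}=\sum_{s=1}^ta_{t-s}\mathbf 1\{I_s=i\}\,\bs_s .
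\]
Let $N_{t,i}$ be the number of rounds $s\in\{t-B+1,\dots,t\}$ with $I_s=i$. Call slot $i$ \emph{good} at time $t$ if:
\begin{enumerate}
\item[(1)] $N_{t,i}>B/(2M)$;
\item[(2)] no call in rounds $1,\dots,t-B$ had its key $\kk_i$ in the cell containing $\kk^*_{t,i}$;
\item[(3)] $\kk^*_{t,i}$ is at distance at least $2\epsilon$ from the boundary of that cell;
\item[(4)] $\|\kk^*_{t,i}\|_\infty\le1/2$.
\end{enumerate}

The count $N_{t,i}$ is binomial with mean $B/M$. By the Paley--Zygmund inequality, (1) has probability at least $\frac18\min\{1,B/M\}$. It implies $N_{t,i}\ge\max\{1,r/2\}$.

For (2), condition on the grid, the secrets, the algorithm's random seed, the first $t-B$ rounds, and slots $I_{t-B+1},\dots,I_t$ satisfying (1). The coordinates of $\mathbf S_{t,i}$ are now independent. Each is a constant plus a sum of $N=N_{t,i}$ random signs, with coefficients at least $1/(2W)$ by Lemma~\ref{lem:weights}. The Erd\H{o}s--Littlewood--Offord theorem~\cite{erdos} states that such a sum lies in a given half-open interval of length $1/W$ with probability at most
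\[
2^{-N}\binom N{\lfloor N/2\rfloor}\le\min\{1/2,\ N^{-1/2}\}.
\]
Membership in a given cell confines each coordinate to a half-open interval of length $\omega_t\nu q^2\epsilon\le\sqrt r/(qW)$. If $\sqrt r\le q$, this has probability at most $1/2$. Otherwise it has probability at most $2\sqrt r/(q\sqrt N)\le2\sqrt2/q\le1/2$. So each cell has probability at most $2^{-q}$. At most $T^2$ cells have been touched, so (2) fails with conditional probability at most $T^22^{-q}$.

The grid is independent of $(I_s,\bs_s)_s$. So given (1), condition (3) fails with probability at most $q\cdot4\epsilon/(q^2\epsilon)=4/q$.

Unconditionally, each coordinate of $\mathbf S_{t,i}$ is a sum of independent centered terms. They are bounded by $1/W\le(WM)^{-1/2}$ and have total variance at most $1/(WM)$. By Bernstein's inequality, the coordinate exceeds $\nu/8$ in absolute value with probability at most $2e^{-q/11}$. Since $\omega_t\ge1/4$, condition (4) fails with probability at most $2qe^{-q/11}\le1/(100T)$.

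Let $Z_t$ be the number of good slots. Combining these bounds, and using $B/M\ge1/T$, we obtain
\begin{equation}\label{eq:good}
\E Z_t\ge\tfrac1{10}\min\{B,M\},\qquad Z_t\le\min\{B,M\}.
\end{equation}
The second bound holds because every good slot appears among $I_{t-B+1},\dots,I_t$.

\textbf{Step 4: A good slot has a large gradient mapping.}
Call $t$ \emph{cheap} if at most $mn$ calls are made in rounds $t-B+1,\dots,t-1$. Suppose that $\mathcal E$ holds, $t$ is cheap and slot $i$ is good. We show that the coordinates of slot $i$ in $\GX(\x_t,\nabla\widehat F_t(\x_t))$ have norm at least $\lambda\theta/64$.

Since $H$ is affine in the hints, the window average of any chain is $\omega_tH(\cdot\,;\bar\bz)$, where $\bar\bz_j=\omega_t^{-1}\sum_{s=1}^ta_{t-s}\bz_{s,j}$. By (ii), $\|\bar\bz_j-\theta\uu_j\|\le8/\sqrt W=8\theta/q^2$. In particular $|H(\cdot\,;\bar\bz)|\le6\theta m\ell$. Let $(\kk_i,\bxi_i)$ be slot $i$ of $\x_t$.

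\emph{Case 1: $\|\kk_i-\kk^*_{t,i}\|_\infty\ge\epsilon$.} Take a coordinate attaining this norm. The term $\omega_t\nu(\kk_i-\kk_{t,i}^*)$ has size at least $\nu\epsilon/4$ there. By (\ref{eq:par}), the cutoff contributes at most $C\lambda^2\theta m\ell/\epsilon\le\nu\epsilon/8$. So the descent direction points towards $\kk_{t,i}^*$, and by (4) the room in that direction is at least $1/2$. This coordinate of the gradient mapping has size at least $\nu\epsilon/8\ge\lambda\theta/64$.

\emph{Case 2: $\|\kk_i-\kk^*_{t,i}\|_\infty<\epsilon$.} Let $\CC$ be the cell containing $\kk^*_{t,i}$. By (3), $\chi_\CC(\kk_i)=1$. Writing $\bxi=\bxi_i/\lambda$, we get $\nabla_{\bxi_i}\widehat F_t=\lambda\omega_t\nabla H_{i,\CC}(\bxi;\bar\bz)$. By (2) and cheapness, at most $mn$ calls have touched $(i,\CC)$ before $\x_t$ is chosen. So $\beta_m<1/2$ by (i). Let $j$ be the node given by Lemma~\ref{lem:tree}(b).

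First replace $\bar\bz$ by $\theta\uu$. The gradient in the block of node $j$ is then $-\lambda\omega_t\varsigma\uu_j$, with $\omega_t\varsigma\ge\theta/4$. In coordinate $k$ the room is $\lambda|[\uu_j-\bxi[j]]_k|\le2\lambda/\sqrt D$. So each coordinate of the gradient mapping is at least $\theta/8$ times the room, and the block has norm at least
\[
\frac{\lambda\theta}8\,\|\uu_j-\bxi[j]\|\ge\frac{\lambda\theta}8(1-\beta_j)\ge\frac{\lambda\theta}{32}.
\]
By Lemma~\ref{lem:tree}(a), restoring $\bar\bz$ changes this by at most $C\lambda\ell\theta/q^2\le\lambda\theta/64$.

\textbf{Step 5: Summing over rounds.}
Each call is counted in the definition of cheapness for at most $B-1$ values of $t$. So on every run, at most $KT(B-1)/(mn)\le T/40$ rounds are not cheap. At least $0.99T$ rounds satisfy $t\ge W$. By (\ref{eq:good}),
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_{t\ge W,\ t\text{ cheap}}Z_t\Big]\ge T\min\{B,M\}\Big(\frac{0.99}{10}-\frac1{40}-\frac1{100}\Big)\ge\frac T{20}\min\{B,M\}.
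\]
By Step 4 and (\ref{eq:par}), each slot counted here adds at least $r/(64^2q^8W^2)$ to the regret. Also $r\min\{B,M\}=B$. After multiplying the losses by $c/q^5$ and applying (\ref{eq:B}),
\[
\E\,\Reg_w(T)\ge\frac{c\,TB}{q^{18}W^2}\ge\frac{c\,T}{q^{24}W}\min\Big\{1,\frac{\sqrt d}K\Big\}.
\]
This expectation includes the secrets and the grid, so some fixed choice of them attains the bound. For that choice the stream is i.i.d., which completes the proof.\qed

\end{document}
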